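# How Many Documents Can a Model Overfit? Token-Level Generalization Without Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level generalization bounds count every token of a corpus as a data point, but they charge for every bit of the model. We ask what remains of these bounds when the model is not compressed. We show that a model class can overfit exactly $\kappa$ long independent documents at once, where $\kappa$ is the number of arbitrarily deep mistake trees that it shatters jointly. On all other documents, tokens count as data points. For every binary class of finite VC dimension, the worst-case token-level gap on $n$ documents of equal length with $m$ tokens in total is $\min(\kappa,n)/(2n)+O(\log m/\sqrt m)$. No training algorithm improves the order of the first term. Versions of the bound hold for any vocabulary and any bounded loss. For models with $d$ real parameters and affine logits, the worst case is one document per parameter: such a model can memorize $d$ random documents of any length, apart from short headers, yet cannot overfit $d+1$ long ones.

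## 1 Introduction

Lotfi et al. [1] obtained non-vacuous generalization bounds for large language models by changing the unit of data from the document to the token. They keep the training contexts, resample each next token, and compare the resulting risk with the training loss. On $m$ tokens, a model described by $b$ bits has a gap of order at most $\sqrt{b/m}$. The argument needs a compressed model, and it makes no use of the independence of documents.

With IID data, compression is optional, since a class of finite VC dimension generalizes at any numerical precision. It is natural to ask whether tokens still count as data points for an uncompressed model, and how many documents this takes. Existing tools give three incomplete answers for a class of VC dimension $d$: (1) treating the $n$ documents as samples gives roughly $\sqrt{d/n}$, however long they are; (2) treating the corpus as one martingale requires finite Littlestone dimension, which already fails for a single real threshold; (3) a variance-sensitive VC bound on documents gives $d/n+\sqrt{d/m}$ up to logarithms, but does not say for which classes the first term is real.

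We determine that term for every class. Our contributions are as follows.

- In Section 4, we introduce the *forest dimension* $\kappa$ and prove that it is the number of documents a class can overfit simultaneously. For binary prediction, this gives the worst-case gap with its exact leading constant. A scale-sensitive version covers the smoothed bits-per-dimension (BPD) loss.
- In Section 5, we give a bound with explicit constants for parametric models and match its leading term on IID documents of random tokens. Once parameters are as numerous as documents, the parameter count alone guarantees nothing.
- In Section 6, we show that the document term binds every learning algorithm. We also show that the bounds for several documents must be exponential in the tree depth, unlike those for one sequence.

## 2 Related Work

**Generalization bounds for language models.** The token-level bounds of [1] followed the document-level bounds of [2]. They were tightened by variance-sensitive concentration [3], and compression bounds have since benefited from shorter model codes [4]. All of these pay for a description of the model. Other recent bounds assume Markovian text [5]. The conclusion of [1] suggests combining independence across documents with dependence inside them. Our results identify what that independence buys, with no assumption on the law of a document.

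**Uniform convergence along one sequence.** Rakhlin, Sridharan and Tewari [6] characterize uniform martingale laws of large numbers by sequential complexities. Alon et al. [7] obtain the optimal rate in terms of the Littlestone dimension. Ben-Eliezer and Yogev [8] show that finite VC dimension is insufficient, by an adaptive search against thresholds. These results correspond to $n=1$. Our lower bounds run the classical tree adversary in several documents at once.

**Many trajectories.** The closest phenomenon we know is due to Tu, Frostig and Soltanolkotabi [9]. They show that well-specified linear regression, under a small-ball condition, attains the IID rate once the number of trajectories exceeds a constant times the dimension. Their risk is measured on fresh trajectories. We treat the conditional risk of [1], for arbitrary classes and sources.

**Combinatorial antecedents.** The forest dimension is a tree-shaped relative of Shelah's patterns of independent orders and of the op-dimension of Guingona and Hill [10]. Their op-rank, which has a Sauer–Shelah lemma [11], uses one tree that asks several queries per node. Our trees cannot see each other's answers. Our proof adapts Littlestone's algorithm [12] and the expert construction of Ben-David, Pál and Shalev-Shwartz [13]. It then uses an averaging induction in the style of Erdős's box theorem [14].

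## 3 Background

**Documents.** Let $\mathcal C$ be a countable set of contexts and $\mathcal V=\{0,\dots,V-1\}$ a vocabulary, with $V\ge2$. Each model $h$ in a nonempty class $\mathcal H$ has a loss $R(h,c,x)\in[0,1]$. The Top-1 error is $\mathbf 1[h(c)\ne x]$, where $h(c)$ is the predicted token.

A document is a random sequence $Z=(c_1,x_1,\dots,c_L,x_L)$ with an arbitrary law. Its *history* at time $t$ is $(c_1,x_1,\dots,c_t)$, and $p_t$ is the conditional law of $x_t$ given that history. Language modeling is the case $c_t=x_{<t}$. All our upper bounds cover this case. The lower bounds that hold for every class let the source choose the contexts, while Proposition 5 uses literal prefixes.

**The token-level gap.** A corpus consists of independent documents $Z_1,\dots,Z_n$ of fixed lengths $L_1\ge\dots\ge L_n\ge1$. Let $m$ be their total length, and let $m_k=L_1+\dots+L_{\min(k,n)}$. Put $f_h(c,x)=R(h,c,x)-R(h,c,0)$ and

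$$
S(f,Z)=\sum_{t=1}^{L}\Big(\sum_x p_t(x)f(c_t,x)-f(c_t,x_t)\Big),\qquad S_j(h)=S(f_h,Z_j),\qquad G(h)=\frac1m\sum_{j=1}^nS_j(h).
$$

Subtracting $R(h,c,0)$ does not change $S$. Thus $G(h)$ is the token-level risk of [1] minus the training loss. For given lengths, the worst-case gap is

$$\Gamma=\sup\ \mathbb E\sup_{h\in\mathcal H}G(h),$$

where the outer supremum is over the laws of the documents.

**Concentration and growth.** Logarithms are natural unless marked, and $0<\delta\le1/2$. If each $g_t:\mathcal V\to[-1,1]$ is determined by the history at time $t$, the Azuma–Hoeffding inequality gives

$$
\mathbb P\Big(\Big|\sum_{t=1}^L\big(\langle p_t,g_t\rangle-g_t(x_t)\big)\Big|>\sqrt{2L\Lambda}\Big)\le2e^{-\Lambda}.\tag{1}
$$

Let $\Pi(M)$ be the largest number of distinct restrictions of the functions $f_h$ to a set $\mathcal C'\times\mathcal V$ with $|\mathcal C'|\le M$. By the Sauer–Shelah lemma, a binary class of VC dimension $d$ has at most $\sum_{i\le d}\binom Mi$ restrictions to $M$ points [15].

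## 4 Token-Level Bounds Without Compression

### 4.1 The Forest Dimension

A *query* is a triple $u=(c,x,x')$, and its value under $h$ is $\Delta_h(u)=R(h,c,x)-R(h,c,x')$. A *tree of depth $D$* is a complete binary tree with $2^D$ leaves whose internal nodes each carry a query $u$ and a level $a\in\mathbb R$. A model *follows* a root-to-leaf path with margin $\gamma>0$ if $\Delta_h(u)\le a$ wherever the path takes branch 0, and $\Delta_h(u)\ge a+\gamma$ wherever it takes branch 1.

**Definition.** A collection of trees is *jointly $\gamma$-shattered* if, for every choice of one path in each tree, a single $h\in\mathcal H$ follows all the chosen paths with margin $\gamma$. The *forest dimension* $\kappa_\gamma\in\{0,1,\dots,\infty\}$ is the supremum of those $k$ such that, for every $D$, some $k$ trees of depth $D$ are jointly $\gamma$-shattered. For losses in $\{0,1\}$, all margins in $(0,1]$ are equivalent, and we write $\kappa$.

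For the Top-1 error with $V=2$, these are Littlestone's mistake trees: each node holds a context, and its branches are the two predictions. In that case $\kappa=0$ exactly when the Littlestone dimension is finite. Also, $\kappa<\infty$ exactly when the VC dimension is finite. Indeed, the roots of jointly shattered trees form a shattered set, and $kD$ shattered points give $k$ trees with one point per level.

The two dimensions can be far apart. Thresholds on $\mathbb Q$ have VC dimension 1 and $\kappa=1$. Indicators of sets of size at most $d$ have VC dimension $d$ and $\kappa=0$.

### 4.2 A Sharp Bound for Every Model Class

**Theorem 1.** *Let the loss take values in $\{0,1\}$. Below, $C$ depends only on the class, the loss and $V$.*

*(a) Suppose $\kappa<\infty$. For every corpus, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$|S_j(h)|\le C\sqrt{L_j\log(m/\delta)}\quad\text{for all but at most }\kappa\text{ documents }j,$$

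*and*

$$|G(h)|\le\frac{m_\kappa}{m}+\frac{C\log(m/\delta)}{\sqrt m}.$$

*(b) For every class and all lengths, $\Gamma\ge m_\kappa/(4m)$.*

*(c) For the Top-1 error with $V=2$ and $\kappa<\infty$,*

$$\frac{m_\kappa}{2m}\le\Gamma\le\frac{m_\kappa}{2m}+\frac{C\log(2m)}{\sqrt m}.$$

*If the documents are required to be IID, the lower bound holds with an extra factor $1-1/e$.*

Appendix A contains a proof sketch and the full proof.

**Interpretation.** The exceptional documents may depend on $h$, and the proof of (b) shows that $\kappa$ of them can each have a gap proportional to their length. With equal lengths in the binary case, a small worst-case gap $\varepsilon$ therefore requires $\kappa/(2\varepsilon)$ documents. Any larger number suffices once the documents are long enough. The cases $n=1$ and $L_j=1$ recover the Littlestone and VC rates up to logarithms and class-dependent constants.

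### 4.3 Finite Depth and the BPD Loss

Theorem 1 follows from a quantitative statement that needs only one forbidden depth and allows real-valued losses.

**Theorem 2.** *Let $k,D,q$ be positive integers, and suppose that no $k$ trees of depth $D$ are jointly $\frac1{2q}$-shattered. Suppose that, on any set of at most $m$ contexts, the functions $f_h$ can be covered by $K$ sup-norm balls of radius $\frac1{4q}$. Put*

$$N=2qVm,\qquad \Lambda=2^{(k-1)D}\log\frac{(nK)^kN^{2D+4}}{\delta}.$$

*With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$|S_j(h)|\le\frac{3L_j}{q}+\sqrt{2L_j\Lambda}$$

*for all but at most $k-1$ documents. If the loss is $\{0,1\}$-valued and $q=1$, the term $3L_j/q$ can be omitted.*

Prediction smoothing [1, 2] makes the BPD loss bounded. After rescaling it to $[0,1]$, the following applies.

**Corollary 3.** *Let $\gamma\le1/8$ and $\kappa_\gamma<\infty$. With probability at least $1-\delta$, every $h$ satisfies*

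$$|S_j(h)|\le48\gamma L_j+C\sqrt{L_j}\,\log(m/\delta)$$

*for all but at most $\kappa_\gamma$ documents, where $C$ may also depend on $\gamma$. Conversely, there are a corpus and a data-dependent $h$ with $\mathbb E S_j(h)\ge\gamma L_j/4$ for all $j\le\min(\kappa_\gamma,n)$.*

## 5 One Real Parameter Memorizes One Document

### 5.1 Explicit Bounds for Parametric Models

The constants of Section 4 can be large. Replacing $\kappa$ by the growth exponent of the class gives absolute constants.

**Theorem 4.** *Suppose $\Pi(M)\le(BM)^d$ for all $M\ge1$, where $B\ge2$ and $d\ge1$ is an integer. Put $\ell=\log(Bm/\delta)$. With probability at least $1-\delta$, the following hold for every $h\in\mathcal H$.*

*(a) For each integer $r\ge1$, fewer than $d+r$ documents have $S_j(h)^2>8\ell L_j(d+r)/r$.*

*(b) $|G(h)|\le m_d/m+40\,\ell\sqrt{d/m}$.*

*(c) For the Top-1 error, $G(h)\le(1-1/V)\,m_d/m+40\,\ell\sqrt{d/m}$.*

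The proof is in Appendix B. We give two applications.

**Affine logits.** Suppose the logits are affine in $\theta\in\mathbb R^d$, with arbitrary frozen features and a fixed tie-breaking order. On $M$ contexts, the ranking of tokens is determined by the signs of $s=\binom V2M$ affine functions. These have at most $\sum_{i\le d}2^i\binom si\le(V^2M)^d$ sign patterns. Theorem 4 therefore applies to the Top-1, Top-10 and Top-100 errors with $B=V^2$, without any bound on the norm or precision of $\theta$.

**Real-valued losses.** Suppose the sets $\{(c,x,a):R(h,c,x)\ge a\}$ have VC dimension $d$. Rounding the loss down to a multiple of $1/m$ changes $G$ by at most $1/m$. By Sauer–Shelah, the rounded loss satisfies the hypothesis with $B=Vm+1$.

### 5.2 Memorizing Random Documents

The experiments in [1] show that quantization quickly erases memorized random sequences. The next result describes how much can be memorized before quantization.

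**Proposition 5.** *Let the corpus consist of $n$ documents of $L$ independent uniform tokens, with $c_t=x_{<t}$. Put $k=\min(d,n)$ and $s=\lceil\log_V(Lk^2)\rceil$, and assume $s<L$. There is a family with logits affine in $\theta\in\mathbb R^d$ such that, with probability at least $1-1/L$, some $\theta$ correctly predicts every token after the first $s$ in each of the first $k$ documents. For the Top-1 error,*

$$\mathbb E\sup_\theta G(\theta)\ge\frac kn\Big(1-\frac1V-\frac{s+1}L\Big).$$

Together with Theorem 4, this determines the worst-case Top-1 gap over all sources and all affine families with $d\le n$ parameters. For equal lengths it is

$$\Big(1-\frac1V\Big)\frac dn\pm O\Big(\log(Vm)\sqrt{\frac dm}\Big).$$

The transition is abrupt. The family can be nearly perfect on $d$ random documents. By Theorem 4(a), with probability at least $1-\delta$, no parameter beats chance by more than $\sqrt{8(d+1)\ell/L}$ on each of $d+1$ documents.

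When $d\ge n$, almost the whole corpus can be memorized, even if $d/m$ is tiny. The pretrained GPT2 models of [1] are in this range, with at least 124 million parameters against roughly 8 million OpenWebText documents. A bound in that range must use more than the parameter count, for example the precision or the norms of the weights. Proposition 5 uses specially designed features, so it does not say that these particular models memorize.

## 6 Limits on Further Improvement

### 6.1 The Document Term Binds Every Algorithm

Theorem 1 concerns uniform convergence, and a careful learner might hope to avoid the models that overfit. Define the *excess risk* of a predictor as its token-level risk minus the least token-level risk in $\mathcal H$.

**Proposition 6.** *Consider the Top-1 error with $V=2$. For every class and every algorithm mapping a corpus to a predictor, possibly randomized and possibly outside $\mathcal H$, some corpus of independent documents gives expected excess risk at least $m_\kappa/(12m)$.*

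Empirical risk minimization has excess risk at most $2\sup_h|G(h)|$. It is therefore minimax optimal up to a constant factor and the remainder in Theorem 1.

### 6.2 Exponential Dependence on Depth Is Necessary

For one sequence, forbidding trees of depth $D$ gives a gap of $O(\sqrt{D/L})$ [7]. No bound polynomial in $D$ holds for two documents.

**Proposition 7.** *For every $L$, there are a binary class and two independent documents of length $L$ with the following properties. No two trees of depth $D=\lceil3+4\log_2(L+1)\rceil$ are jointly shattered. Yet with probability at least $1/2$, some $h$ has $S_1(h)=S_2(h)=L/2$ for the Top-1 error.*

Thus, for $k=2$ and $\delta<1/2$, any valid $\Lambda$ in the $\{0,1\}$ case of Theorem 2 must be at least $L/8=\Omega(2^{D/4})$. Both propositions are proved in Appendix C.

## 7 Conclusion

Without compression, tokens remain data points outside a bounded number of documents, and that number is the forest dimension. It is zero for online learnable classes, finite for VC classes, and as large as the number of parameters for affine models.

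As in [1], our guarantees concern resampled tokens at training contexts and do not address fresh documents. They also do not improve the numerical certificates for low-precision models. We leave open whether the logarithm in Theorem 1(c) can be removed, and how many deep trees a given transformer architecture can jointly shatter.

## Appendix A: Proofs of the Forest Bounds

*Proof sketch.* The argument has four steps.

- If a family often overfits one document, then it shatters a random tree with substantial probability. The law of this tree depends only on the source.
- A pigeonhole argument makes the overfitting model's behavior on each document a function of that document alone.
- We replace the documents by trees one at a time, obtaining a jointly shattered forest.
- The remaining documents have small gaps, which average out by independence.

### A.1 One Document Yields a Random Tree

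Fix $q$, $D$ and $\Lambda>0$, and put $N=2qVm$. A *table* is a function $\phi:\mathcal C'\times\mathcal V\to[-1,1]$ with $\mathcal C'\subseteq\mathcal C$. In the *exact case*, the loss is $\{0,1\}$-valued, $q=1$, all tables are integer-valued, and we set $\eta=0$. Otherwise we set $\eta=1/q$. A table *overfits* a document $z$ of length $L$ if it is defined on all contexts of $z$ and

$$|S(\phi,z)|>2\eta L+\sqrt{2L\Lambda}.$$

A *test* is a triple $e=(c,x,a)$ with $a\in\{-1,-1+1/q,\dots,1-1/q\}$. A table answers 0 if $\phi(c,x)\le a$ and answers 1 if $\phi(c,x)\ge a+1/q$. Otherwise, including when $c$ is outside its domain, it gives no answer.

For a set $\Phi$ of tables, let $\Phi^{e\to b}$ consist of those answering $b$ to $e$. We say that $\Phi$ shatters a binary tree of tests if, for every path, some table gives all the answers that the path prescribes. A tree of depth 0 is shattered exactly when $\Phi\neq\emptyset$.

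**Lemma 8.** *For each law of a document $Z$ of length $L\le m$, there is a random tree $T$ of tests, of depth $D$, such that every set $\Phi$ of tables satisfies*

$$\mathbb P(\text{some }\phi\in\Phi\text{ overfits }Z)\le2N^De^{-\Lambda}+N^{D+1}\,\mathbb P(\Phi\text{ shatters }T)^{2^{-D}}.$$

*Proof.* List the $N'=2qVL\le N$ tests $(c_t,x,a)$ of a document as $e_1,\dots,e_{N'}$, ordered first by $t$ and then by a fixed order on $(x,a)$. Let $w_i$ be the history at the time $t$ of $e_i$. It determines $e_1,\dots,e_i$ and $w_1,\dots,w_i$.

**The random tree.** For a history $w$, define $T_r(w)$ recursively, starting from the tree of depth 0. For $r\ge1$, draw a document conditioned on $w$ and an independent uniform index $i\in\{1,\dots,N'\}$. Put $e_i$ at the root and attach two independent copies of $T_{r-1}(w_i)$. Let $T=T_D(\emptyset)$. Its law does not depend on $\Phi$.

Let $\pi_r(\Psi,w)$ be the probability that a set $\Psi$ shatters $T_r(w)$. Then

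$$\pi_r(\Psi,w)=\frac1{N'}\sum_i\mathbb E\big[\pi_{r-1}(\Psi^{e_i\to0},w_i)\,\pi_{r-1}(\Psi^{e_i\to1},w_i)\,\big|\,w\big].$$

Hence, for each fixed $i$,

$$\mathbb E\Big[\min_b\pi_{r-1}(\Psi^{e_i\to b},w_i)^2\,\Big|\,w\Big]\le N\pi_r(\Psi,w).\tag{2}$$

**The procedures.** For each $I\subseteq\{1,\dots,N'\}$ with $|I|\le D$, define a procedure with state $(\Psi,r)$, initially $(\Phi,D)$. At step $i$, let $b_i$ maximize $\pi_{r-1}(\Psi^{e_i\to b},w_i)$ over $b$, with ties going to 0.

- If $i\notin I$, output $b_i$ and keep the state.
- If $i\in I$, output $1-b_i$ and move to $(\Psi^{e_i\to1-b_i},r-1)$.

The procedure stops if $r$ reaches 0. Its output and state after step $i$ are determined by $w_i$.

Given $Z$ and $\phi\in\Phi$, construct $I$ step by step, including $i$ exactly when $\phi$ answers $1-b_i$. Then $\phi$ stays in $\Psi$. Either $|I|=D$ and the procedure stops with $\Psi\ne\emptyset$, or $|I|<D$ and it agrees with every answer that $\phi$ gives on $Z$. We bound the two cases separately.

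**The case $|I|=D$.** Fix $I=\{i_1<\dots<i_D\}$. Let $\Psi_s$ be the set after $s$ moves. Put $Y_0=\pi_D(\Phi,\emptyset)$ and $Y_s=\pi_{D-s}(\Psi_s,w_{i_s})$. Each move selects the branch with the smaller value, and $\Psi_s$ is determined by $w_{i_s}$. So (2) and Cauchy–Schwarz give

$$(\mathbb EY_{s+1})^2\le N\,\mathbb EY_s.$$

Iterating, $\mathbb EY_D\le NY_0^{2^{-D}}$. Since $Y_D=\mathbf 1[\Psi_D\ne\emptyset]$, a union bound over at most $N^D$ sets $I$ gives the second term of the lemma.

**The case $|I|<D$.** There are at most $N^D$ such sets. For each, define

$$g_t(x)=-1+\frac1q\,\#\{a:\text{the procedure outputs 1 on }(c_t,x,a)\text{ at time }t\}.$$

This lies in $[-1,1]$ and is determined by the history at time $t$. A table defined at $c_t$ answers all but at most one of the $2q$ tests at $(c_t,x)$, and answers all of them in the exact case. Agreement with $\phi$ therefore implies $|g_t(x)-\phi(c_t,x)|\le\eta$. If $\phi$ also overfits $Z$, then the event in (1) occurs for $(g_t)$. A union bound gives the first term. ∎

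### A.2 Proof of Theorem 2

Fix $k$ of the documents and relabel them $Z_1,\dots,Z_k$. Let $\beta$ be the probability that a single $h$ has $|S_j(h)|>3\eta L_j+\sqrt{2L_j\Lambda}$ on all of them. There are at most $n^k$ choices of documents, so it suffices to show $\beta\le\delta/n^k$.

**Separating the documents.** Say that $h$ *matches* a table if $f_h$ is within $\eta/4$ of it throughout the table's domain. For each possible document $z$, fix tables $\phi_{z,1},\dots,\phi_{z,K}$ on its contexts such that every $h$ matches one of them. In general, use the centers of the cover, truncated to $[-1,1]$. In the exact case, use the restrictions of the $f_h$ themselves, since each ball contains at most one. Repetitions are allowed.

Replacing $f_h$ by a matched table changes $S_j$ by at most $\eta L_j/2$. By pigeonhole, there are indices $i_1,\dots,i_k$ and a set $A_0$ of tuples $(z_1,\dots,z_k)$, of probability $\beta_0\ge\beta/K^k$, with the following property. Writing $\phi_j(z)=\phi_{z,i_j}$, for every tuple in $A_0$ each $\phi_j(z_j)$ overfits $z_j$, and a single $h$ matches all $k$ tables. The table $\phi_j(z_j)$ depends on $z_j$ alone.

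**Replacing documents by trees.** Regard a test $(c,x,a)$ as the query $(c,x,0)$ with level $a+\frac1{4q}$. If a table gives the answers along a path, then any model matching it follows that path with margin $\frac1{2q}$.

For $s=0,\dots,k$, we construct trees $T_1,\dots,T_s$ of depth $D$ and a set $A_s$ of tuples $(z_{s+1},\dots,z_k)$, of probability $\beta_s$. Every tuple in $A_s$ will satisfy:

1. $\phi_j(z_j)$ overfits $z_j$ for each $j>s$.
2. For every choice of paths in $T_1,\dots,T_s$, some $h$ follows them with margin $\frac1{2q}$ and matches $\phi_j(z_j)$ for each $j>s$.

This holds for $s=0$. Suppose it holds for some $s<k$. For $y=(z_{s+2},\dots,z_k)$, put

$$\Phi_y=\{\phi_{s+1}(z):(z,y)\in A_s\}.$$

Let $T$ be the random tree of Lemma 8 for document $s+1$. It has the same law for every $y$. If $(z,y)\in A_s$, then a member of $\Phi_y$ overfits $z$. Apply the lemma for each $y$, and average using the independence of the documents and Jensen's inequality:

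$$\beta_s\le2N^De^{-\Lambda}+N^{D+1}\,\mathbb P_{y,T}(\Phi_y\text{ shatters }T)^{2^{-D}}.$$

Choose a value $T_{s+1}$ of $T$ for which the probability over $y$ is at least its average, and let $A_{s+1}=\{y:\Phi_y\text{ shatters }T_{s+1}\}$. For $y\in A_{s+1}$, each path of $T_{s+1}$ is realized by some $\phi_{s+1}(z)$ with $(z,y)\in A_s$. Properties 1 and 2 for these tuples $(z,y)$ imply both properties for $y$. We also have

$$\beta_s\le2N^De^{-\Lambda}+N^{D+1}\beta_{s+1}^{2^{-D}}.\tag{3}$$

**Solving the recursion.** If $A_k$ contained the empty tuple, then $T_1,\dots,T_k$ would be jointly $\frac1{2q}$-shattered. Hence $\beta_k=0$. Since $2^{-D}\le1/2$ and $2N^D+N^{2D+3}\le N^{2D+4}$, downward induction in (3) gives

$$\beta_s\le N^{2D+4}\exp\big(-2^{-(k-1-s)D}\Lambda\big)\qquad(0\le s<k).$$

Therefore $\beta\le K^k\beta_0\le\delta/n^k$. ∎

### A.3 Summing over Documents

**Lemma 9.** *Let $\Lambda\ge\log(2m)$ and $\tau_j=\sqrt{2L_j\Lambda}$. Let $\bar S_j(h)$ be $S_j(h)$ clipped to $[-\tau_j,\tau_j]$. With probability at least $1-\delta$,*

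$$\sup_h\Big|\sum_j\bar S_j(h)\Big|\le1+6\sqrt{m\Lambda\log(2\Pi(m)/\delta)}.\tag{4}$$

*For the Top-1 error, with probability at least $1-\delta$, every $h$ and every set $J$ of at most $d$ documents satisfy*

$$\sum_{j\in J}\max(S_j(h),0)\le(1-1/V)\,m_d+\sqrt{2dm\log(2n/\delta)}.\tag{5}$$

*Proof.* For fixed $h$, we have $\mathbb ES_j(h)=0$ and $|S_j(h)|\le L_j$. By (1), $\sum_j|\mathbb E\bar S_j(h)|\le2me^{-\Lambda}\le1$.

Let $F=\sup_h|\sum_j(\bar S_j(h)-\mathbb E\bar S_j(h))|$. Given the corpus, the vector $(\bar S_j(h))_j$ takes at most $\Pi(m)$ values, each of Euclidean norm at most $\|\tau\|=\sqrt{2m\Lambda}$. Symmetrization over documents and Massart's finite-class lemma [15] give

$$\mathbb EF\le2\|\tau\|\sqrt{2\log(2\Pi(m))}.$$

Changing document $j$ changes $F$ by at most $2\tau_j$. McDiarmid's inequality gives $F\le\mathbb EF+\|\tau\|\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. This proves (4).

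For the Top-1 error, the $t$-th summand of $S_j(h)$ is $\mathbf 1[h(c_t)=x_t]-p_t(h(c_t))$. It is at most the nonnegative quantity $1-p_t(x_t)$, which does not depend on $h$. That quantity has conditional mean $1-\sum_xp_t(x)^2\le1-1/V$. Apply (1) with $g_t=p_t$ and $\log(2n/\delta)$ in place of $\Lambda$ to every document. Summing over $J$ and using Cauchy–Schwarz gives (5). ∎

### A.4 Proof of Theorem 1

**Upper bounds.** Put $k=\kappa+1$, and choose $D$ such that no $k$ trees of depth $D$ are jointly shattered. The binary class $(c,x,a)\mapsto\mathbf 1[f_h(c,x)>a]$, with $a\in\{-1,0\}$, has VC dimension below $kD$. Otherwise, placing one shattered point on each level of each tree would give a forbidden forest. Hence $\Pi(M)\le(2VM)^{kD}$.

Apply Theorem 2 with $q=1$, $K=\Pi(m)$ and failure probability $\delta/3$. Its parameter satisfies $\log(2m)\le\Lambda\le C\log(m/\delta)$. This proves the first claim of (a), and shows that clipping changes at most $\kappa$ of the values $S_j(h)$. These changes total at most $m_\kappa$ in absolute value, so (4) at level $\delta/3$ gives the second claim.

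For (c), use $S_j-\bar S_j\le\max(S_j,0)$ and bound the changes by (5) with $d=\kappa$ at level $\delta/3$. Taking $\delta=1/(2m)$ and using $G\le1$ gives the bound in expectation.

**Lower bounds.** We argue at a general margin $\gamma$. Take $k=\min(\kappa_\gamma,n)$ jointly $\gamma$-shattered trees of depth $L_1$. Document $j\le k$ walks down tree $j$. At a node with query $u=(c,x,x')$ and level $a$, it presents $c$ and draws a uniform sign $\epsilon$. If $\epsilon=1$, it emits $x'$ and takes branch 1. Otherwise it emits $x$ and takes branch 0. Shattering forces $x\ne x'$, so the history determines the node. All other documents are deterministic and have zero gap.

Some $h$ follows all $k$ realized paths. Its gap at each step is

$$\frac{\epsilon}{2}\Delta_h(u)\ge\frac\gamma4+\frac\epsilon2\Big(a+\frac\gamma2\Big).$$

The last term is a martingale difference bounded by $1/2$ that does not depend on $h$. Hence $\mathbb ES_j(h)\ge\gamma L_j/4$, and $S_j(h)\ge\gamma L_j/4-O(\sqrt{L_j\log(k/\delta)})$ for all $j\le k$ with probability at least $1-\delta$. Taking $\gamma=1$ gives (b).

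For binary Top-1 error, this $h$ makes no mistakes on the $k$ documents and has conditional error $1/2$. So $S_j(h)=L_j/2$, which gives the lower bound in (c).

For IID documents and $k\ge1$, let each document choose one of the $k$ trees uniformly. Every $p_t$ is still uniform. Choose $h$ to fit the first document assigned to each tree, using only those documents. The others contribute mean zero. The expected number of trees used is $k(1-(1-1/k)^n)\ge(1-1/e)k$. ∎

### A.5 Proof of Corollary 3

The converse was proved in A.4. For the upper bound we use the following result of [16]. If a class of $[-1,1]$-valued functions shatters no $d$ points with margin $\gamma$, then on any $M$ points it has a sup-norm cover of radius $2\gamma$ and log-size $O(d\log^2(2M/\gamma))$.

Put $k=\kappa_\gamma+1$, and choose a depth $D$ at which no $k$ trees are jointly $\gamma$-shattered. As in A.4, the functions $f_h$ shatter no $kD$ points with margin $\gamma$. Let $q=\lfloor1/(8\gamma)\rfloor$. Then $\frac1{4q}\ge2\gamma$, $\frac1{2q}\ge\gamma$ and $3/q\le48\gamma$. Theorem 2 applies with $\log K=O(kD\log^2(2mV/\gamma))$, so $\Lambda\le C\log^2(m/\delta)$. ∎

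## Appendix B: Proofs for Parametric Models

### B.1 Proof of Theorem 4

Fix $k=d+r$ documents and $\Lambda>0$. Let $\beta$ be the probability that a single $h$ has $|S_j(h)|>\sqrt{2L_j\Lambda}$ on all of them. We claim that

$$\beta\le(10B^2m^2)^ke^{-r\Lambda}.\tag{6}$$

We may assume $\Lambda\le m$, since otherwise the event is impossible.

**Counting tuples.** Draw $M=\lceil e^\Lambda\rceil$ independent copies of each of the $k$ documents. Let $W_h$ be the number of these $kM$ copies on which $h$ exceeds the threshold, and let $W=\sup_hW_h$. By (1), $\mathbb EW_h\le4k$.

Consider the $M^k$ ways to choose one copy of each document. The expected number of choices on which some $h$ exceeds all $k$ thresholds is $\beta M^k$. There are at most $\Pi(Mm)$ restrictions to the copies. By the AM–GM inequality, each accounts for at most $(W/k)^k$ choices. Thus

$$\beta M^k\le(BMm)^d\,\mathbb E(W/k)^k.\tag{7}$$

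**Bounding $W$.** We use the Vapnik–Chervonenkis double sample. Let $W'_h$ be the same count on an independent set of copies. By Jensen's inequality,

$$\mathbb Ee^{W/2}\le e^{6k}\,\mathbb E\sup_he^{(W_h-3W'_h)/2}.$$

Swap each copy with its counterpart independently with probability $1/2$. This preserves the joint law. For a fixed restriction to the double sample, each pair contributes an expected factor of $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$, and each of these is at most 1. Summing over restrictions gives

$$\mathbb Ee^{W/2}\le e^{6k}\,\Pi(2Mm)\le e^{\lambda k},\qquad\lambda=6+\log(2BMm).$$

Apply $u\le e^{u-1}$ with $u=W/(2\lambda k)$, followed by Jensen's inequality:

$$\mathbb E(W/k)^k\le(2\lambda)^ke^{-k}\,\mathbb Ee^{W/(2\lambda)}\le(2\lambda)^k.$$

Since $\lambda\le7+m+\log(2Bm)\le5Bm$, substituting into (7) proves (6).

**Part (a).** Take $\Lambda=4\ell k/r$. Since $B\ge2$ and $\delta\le1/2$, we have $10B^2m^3e^{-4\ell}\le\delta/(3m)$. A union bound over at most $m^k$ sets of documents, and then over at most $m$ values of $r$, proves (a) with failure probability at most $\delta/3$.

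**Parts (b) and (c).** On the event of (a), fix $h$ and rank the documents by decreasing $S_j(h)^2/L_j$. Clip as in Lemma 9 with $\Lambda=8\ell$.

- Documents of rank at least $2d$ are unchanged.
- A document of rank $d+r$, with $1\le r<d$, has $S_j^2/L_j\le16\ell d/r$. By Cauchy–Schwarz and $\sum_{r\le m}1/r\le\ell$, these documents have total $|S_j|$ at most $4\ell\sqrt{dm}$.
- The first $d$ documents have total $|S_j|$ at most $m_d$.

Since $\log(6\Pi(m)/\delta)\le3d\ell$, inequality (4) at level $\delta/3$ bounds the clipped sum by $31\ell\sqrt{dm}$. This proves (b). For (c), apply (5) at level $\delta/3$ to the first $d$ documents. It bounds their contribution by $(1-1/V)m_d+2\ell\sqrt{dm}$. ∎

### B.2 Proof of Proposition 5

The construction stores each document in the digits of one real number, as in arithmetic coding. Let $\nu$ be the integer whose base-$V$ digits are the first $s$ tokens, and put $y_\theta(\nu)=\sum_{i=0}^{d-1}\theta_i\nu^i$. For $t\le s$, set all logits to zero. For $t>s$, put

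$$\mu_t(x)=\sum_{i=s+1}^{t-1}x_iV^{s-i}+\Big(x+\frac12\Big)V^{s-t},$$

and give token $x$ the logit $2\mu_t(x)y_\theta(\nu)-\mu_t(x)^2$. This is affine in $\theta$ and uses only the prefix and the candidate token. The model predicts the token whose $\mu_t(x)$ is nearest to $y_\theta(\nu)$.

The first $k$ documents have distinct values of $\nu$, except with probability at most $k^2V^{-s}\le1/L$. When they do, polynomial interpolation gives a $\theta$ with $y_\theta(\nu)=\mu_L(x_L)$ on each of them. For $s<t\le L$, we have $|\mu_L(x_L)-\mu_t(x_t)|<\frac12V^{s-t}$, while the values $\mu_t(x)$ are spaced $V^{s-t}$ apart. So every such token is predicted correctly. If two values of $\nu$ coincide, take $\theta=0$.

Every prediction has conditional error $1-1/V$, and each of the first $k$ documents has at most $s+1$ mistakes in expectation. The other documents are independent of $\theta$ and contribute mean zero. ∎

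## Appendix C: Proofs of the Limitations

### C.1 Proof of Proposition 6

Take $k=\min(\kappa,n)$ jointly shattered trees of depth $L_1$, and fix $h_0\in\mathcal H$. Document $j\le k$ walks down tree $j$. At context $c_t$ it emits $x_t=h_0(c_t)\oplus\xi_t$ and takes the branch that requires prediction $x_t$. The other documents emit uniform tokens at a fixed context, where all predictors have the same risk.

In the *noisy source*, the bits $\xi_t$ are independent Bernoulli$(1/4)$ variables. Comparison with $h_0$ shows that a predictor $\hat h$ has excess risk at least

$$\frac1{2m}\sum\mathbf 1[\hat h(c_t)\ne h_0(c_t)],$$

where the sum runs over the $m_\kappa$ positions of the first $k$ documents.

In a *frozen source*, the bits $\xi_t$ are constants, so these $k$ documents are deterministic. Some member of $\mathcal H$ has zero risk on them. The excess risk is therefore $\frac1m\sum\mathbf 1[\hat h(c_t)\ne x_t]$.

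Choose the noisy source with probability $2/3$. Otherwise draw the bits independently as Bernoulli$(1/4)$ and use the resulting frozen source. The corpus, and hence the output $\hat h$, has the same joint law in both cases. The average excess risk is at least

$$\frac1{3m}\sum\mathbb E\big(\mathbf 1[\hat h(c_t)\ne h_0(c_t)]+\mathbf 1[\hat h(c_t)\ne x_t]\big)\ge\frac1{3m}\sum\mathbb P(\xi_t=1)=\frac{m_\kappa}{12m}.$$

One of these sources attains at least the average. ∎

### C.2 Proof of Proposition 7

**The class.** The contexts are two disjoint copies of the nonempty binary strings of length at most $L$. For possibly empty strings $v,w$ of length at most $L$, let $h_{v,w}$ predict 1 exactly on the prefixes of $v$ in the first copy and the prefixes of $w$ in the second. Document $j$ has uniform tokens, and its context at time $t$ is the string $x_{<t}1$ in copy $j$. If the two documents spell $v$ and $w$, then $h_{v,w}$ makes no mistakes, so both gaps equal $L/2$.

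Mark each pair of strings independently with probability $p=1/(4(L+1)^2)$. Keep $h_{v,w}$ in $\mathcal H$ if no prefix of $v$ forms a marked pair with a prefix of $w$. Each model is removed with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the full-length pairs are kept.

Put $s=8(L+1)^3$. The probability that some $s\times s$ rectangle of pairs has no mark is at most

$$2^{2(L+1)s}e^{-ps^2}=(2/e)^{2(L+1)s}<1/2.$$

Fix a marking that keeps at least half of the full-length pairs and has no such rectangle. The claim about the gaps follows.

**No deep forest.** Suppose two trees of depth $D$ are jointly shattered, and note that $2^D\ge s(L+1)$. For a path $\sigma$ of the first tree, let $v_\sigma$ and $w_\sigma$ be the longest contexts in the two copies on which $\sigma$ requires prediction 1. Use the empty string if there is none.

The predictor $h_{v_\sigma,w_\sigma}$ follows $\sigma$. It gives all the required ones, and its set of ones lies inside that of any model following $\sigma$. Hence $\sigma\mapsto(v_\sigma,w_\sigma)$ is injective. Define $(v'_\tau,w'_\tau)$ in the same way for paths $\tau$ of the second tree.

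By joint shattering, for all $\sigma,\tau$ there is an $h_{v,w}\in\mathcal H$ such that $v_\sigma,v'_\tau$ are prefixes of $v$ and $w_\sigma,w'_\tau$ are prefixes of $w$. In particular, every $v_\sigma$ is comparable with every $v'_\tau$ in the prefix order. If two strings $v_\sigma$ are incomparable, then every $v'_\tau$ is a prefix of both. So one of the sets $\{v_\sigma\}$ and $\{v'_\tau\}$ is a chain, and has at most $L+1$ elements. The same holds for $\{w_\sigma\}$ and $\{w'_\tau\}$.

Since $2^D>(L+1)^2$, injectivity prevents both chains from belonging to the same tree. After possibly exchanging the trees, the chains are $\{w_\sigma\}$ and $\{v'_\tau\}$. Injectivity then shows that $\{v_\sigma\}$ and $\{w'_\tau\}$ each have at least $2^D/(L+1)\ge s$ elements. No pair $(v_\sigma,w'_\tau)$ is marked, which contradicts the choice of marking. ∎
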